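\documentclass[12pt]{article}
\usepackage{latexsym,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Sharp weak convergence theorems for an equilibrium problem and a symmetric generalized hybrid mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give sharp parameter conditions for the proximal, extragradient and linesearch algorithms of Dinh, Hai and Kim, which seek a solution of an equilibrium problem among the fixed points of a symmetric generalized hybrid mapping. Suppose first that the stepsizes $\rho_k$ are bounded away from zero. Outside the nonexpansive case, all restrictions on the two Ishikawa parameters can then be replaced by the single necessary condition $\sum(1-\beta_k)=\infty$. We next let $\rho_k$ tend to zero. For monotone problems and constant Ishikawa parameters, the critical stepsize of the proximal algorithm is $k^{-1/4}$: weak convergence holds at this rate, and it fails on a suitable problem for every sequence $\rho_k=o(k^{-1/4})$. In finite dimensions the critical stepsize is $k^{-1/2}$.
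\end{abstract}

{\bf Keywords:} {\small equilibrium problem, fixed point problem, Ishikawa process, vanishing stepsizes, sharp threshold, weak convergence.}

\section{Introduction}

Throughout the paper, $C$ is a nonempty closed convex set in a real Hilbert space $\Hs$, and $\to$, $\rightharpoonup$ stand for strong and weak convergence. Given $f:C\times C\to\mathbb R$ vanishing on the diagonal, the equilibrium problem \cite{BO} asks for a point of
$$Sol(C,f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$
We require this point to lie also in the fixed point set $Fix(T)$ of an $(\alpha,\beta,\gamma,\delta)$-symmetric generalized hybrid mapping $T:C\to C$. This means that, for all $x,y\in C$,
\begin{multline}\label{sgh}
\alpha\|Tx-Ty\|^2+\beta\big(\|x-Ty\|^2+\|y-Tx\|^2\big)+\gamma\|x-y\|^2\\
+\delta\big(\|x-Tx\|^2+\|y-Ty\|^2\big)\le0 .
\end{multline}
The quadruples $(1,0,-1,0)$, $(2,-1,0,0)$ and $(3,-1,-1,0)$ give the nonexpansive, nonspreading and hybrid mappings.

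For nonexpansive $T$ and monotone $f$, Tada and Takahashi \cite{TT} solved this problem by inserting a proximal step into Mann's iteration. Generalized hybrid mappings were considered in \cite{AM}. Dinh, Hai and Kim \cite{DHK} studied the Ishikawa-type process
\begin{equation}\label{ish}
\begin{cases}
v^k=\alpha_kx^k+(1-\alpha_k)Tx^k,\\
x^{k+1}=\beta_kv^k+(1-\beta_k)Tu^k,
\end{cases}
\end{equation}
where $u^k$ comes from $x^k$ by a proximal, extragradient or linesearch step of size $\rho_k$. They obtained weak convergence under the conditions
\begin{equation}\label{old}
\alpha_k\to1,\qquad 0<\inf\beta_k\le\sup\beta_k<1,\qquad \inf\rho_k>0 .
\end{equation}

Each ingredient of \eqref{ish}, taken alone, needs less. Mann's iteration for a nonexpansive mapping converges weakly if $\sum\beta_k(1-\beta_k)=\infty$ \cite{Rei}. The Picard iterates of a nonspreading mapping with a fixed point converge weakly without averaging \cite{Suz,Koh}. By a theorem of Br\'ezis and Lions \cite{BL}, the proximal point algorithm converges weakly if $\sum\rho_k^2=\infty$. Among recent contributions, \cite{DTTC} weakens the assumptions on $f$ by changing the algorithm. Closer to our subject, Sulaver \cite{Sul} found sharp conditions on vanishing stepsizes for a viscosity iteration. There the stepsize is compared with the viscosity weights, whose sum must diverge, so the result does not apply to \eqref{ish}.

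In this paper we leave the algorithms of \cite{DHK} unchanged and ask what should replace \eqref{old}. Put $t_k=1+\sum_{j<k}(1-\alpha_j\beta_j)$.
\begin{itemize}
\item Let $\inf\rho_k>0$. If $\beta\ne0$ in \eqref{sgh}, all three algorithms converge for arbitrary $\alpha_k,\beta_k\in[0,1]$ with $\sum(1-\beta_k)=\infty$, and this condition is necessary. If $\beta=0$, it is enough to add $\liminf\alpha_k\beta_k>0$ (Theorem \ref{T1}).
\item For monotone $f$, the proximal and extragradient algorithms allow regularly decaying stepsizes as small as $t_k^{-1/4}$ (Theorem \ref{T2}).
\item For any parameters with $\rho_k=o(t_k^{-1/4})$, the proximal algorithm fails on some monotone problem in which $T$ is linear and firmly nonexpansive (Theorem \ref{T3}).
\end{itemize}
Thus the Br\'ezis--Lions condition does not survive the addition of a fixed point constraint in infinite dimensions. To our knowledge, the last two results are new even for the scheme of \cite{TT}.

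Section 2 lists the assumptions and proves two lemmas on $T$. Section 3 contains the algorithms and the three theorems. Section 4 gives the elementary examples needed for the remaining necessity statements.

\section{Preliminaries}

The metric projection onto a closed convex set $D$ is written $P_D$.

\begin{lemma}[\cite{TTo}]\label{LF}
Let $S\subset\Hs$ be nonempty, closed and convex. If $\|x^{k+1}-q\|\le\|x^k-q\|$ for all $k$ and all $q\in S$, then $\{P_S(x^k)\}$ converges strongly.
\end{lemma}

\noindent{\bf Assumptions.}
\begin{itemize}
\item[$(A_1)$] $f(x,y)+f(y,x)\le0$ for $x,y\in C$.
\item[$(A_{1bis})$] $f(x,q)\le0$ for $x\in C$ and $q\in Sol(C,f)$.
\item[$(A_2)$] Each $f(x,\cdot)$ is convex and lower semicontinuous.
\item[$(A_3)$] $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$ for $x,y,z\in C$.
\item[$(A_4)$] There are $L_1,L_2>0$ such that, for $x,y,z\in C$,
$$f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2.$$
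\item[$(A_{4bis})$] For an open convex set $\Omega\supset C$, $f$ is defined on $\Omega\times\Omega$, jointly weakly sequentially continuous, and convex in the second variable. Its subdifferential $\partial_2f$ in that variable is bounded on bounded subsets of $C\times C$.
\item[$(A_5)$] $T:C\to C$ satisfies \eqref{sgh} with $\alpha+2\beta+\gamma\ge0$, $\alpha+\beta>0$, $\delta\ge0$.
\item[$(A_6)$] If $y^j\rightharpoonup z$ in $C$ and $\liminf_jf(y^j,y)\ge0$ for every $y\in C$, then $z\in Sol(C,f)$.
\end{itemize}

These are the hypotheses of \cite{DHK}, with two points made explicit. First, the bound on $\partial_2f$ is taken there from \cite[Proposition 4.3]{VSH}. It follows from weak continuity when $\Omega$ contains a uniform neighbourhood of $C$. Second, the proof of \cite[Theorem 3.2]{DHK} passes to weak limits in $f$. We use only the weaker property $(A_6)$.

We recall Minty's lemma \cite{BO}: under $(A_2)$ and $(A_3)$, a point $z\in C$ with $f(y,z)\le0$ for all $y\in C$ belongs to $Sol(C,f)$. Hence $Sol(C,f)$ is closed and convex if $(A_{1bis})$ also holds. Moreover, $(A_1)$, $(A_2)$, $(A_3)$ together imply $(A_{1bis})$ and $(A_6)$.

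\begin{lemma}[\cite{BO,CH}]\label{LR}
Assume $(A_1)$, $(A_2)$, $(A_3)$ and let $\rho>0$. For each $x\in\Hs$ there is exactly one $u\in C$ with $\rho f(u,y)\ge\ip{x-u}{y-u}$ for all $y\in C$. The map $x\mapsto u$ is firmly nonexpansive, with fixed point set $Sol(C,f)$.
\end{lemma}

Write $r(x)=\|x-Tx\|$. Inequality \eqref{hyb} below says that $T$ is $(1-\kappa)$-hybrid in the sense of \cite{AIKT}.

\begin{lemma}\label{LT}
Under $(A_5)$ there is $\kappa\ge0$, positive if $\beta\neq0$, such that for $x,y\in C$
\begin{gather}
(1+\kappa)\|Tx-Ty\|^2\le\kappa\big(\|x-Ty\|^2+\|y-Tx\|^2\big)+(1-\kappa)\|x-y\|^2,\label{hyb}\\
\ip{(x-Tx)-(y-Ty)}{x-y}\ge-\kappa\,r(x)r(y),\label{mon}\\
r(x)\le2\|x-y\|+(2\kappa+2)\,r(y).\label{res}
\end{gather}
Moreover, $\|Tx-q\|\le\|x-q\|$ for $q\in Fix(T)$, so $Fix(T)$ is closed and convex. If $x^j\rightharpoonup z$ and $r(x^j)\to0$, then $Tz=z$.
\end{lemma}
\pf If $\beta>0$, taking $x=y$ in \eqref{sgh} gives $T=I$, and $\kappa=1$ works. Otherwise let $\kappa=-\beta/(\alpha+\beta)$. Dividing \eqref{sgh} by $\alpha+\beta$ and using $\gamma\ge-\alpha-2\beta$, $\delta\ge0$, we get \eqref{hyb}. It is equivalent to
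\begin{equation}\label{hyb2}
\|Tx-Ty\|^2\le\|x-y\|^2+2\kappa\ip{x-Tx}{y-Ty}.
\end{equation}
This gives \eqref{mon} and quasi-nonexpansiveness.

Put $D=\|Tx-Ty\|$, $d=\|x-y\|$ and $r=r(y)$, so that $r(x)\le d+r+D$. By \eqref{hyb2}, $D^2\le d^2+2\kappa r(d+r+D)$, whence $(D-\kappa r)^2\le(d+(\kappa+1)r)^2$. Thus $D\le d+(2\kappa+1)r$, and \eqref{res} follows. For the last assertion, \eqref{hyb2} yields $\|x^j-Tz\|^2-\|x^j-z\|^2\le o(1)$, and the left side tends to $\|z-Tz\|^2$. \epf

The next lemma extends the asymptotic regularity of nonspreading mappings \cite{Suz,Koh} to approximate backward orbits and to every $\kappa>0$.

\begin{lemma}\label{LB}
Let \eqref{hyb} hold with $\kappa>0$. Let the sequences $\{y_i^n\}_i$, $n=0,1,\dots$, lie in one bounded subset of $C$, and suppose that $Ty_i^{n+1}-y_i^n\to0$ as $i\to\infty$ for each $n$. Then $y_i^1-y_i^0\to0$.
\end{lemma}
\pf Any subsequence has a further subsequence along which all the limits $R(m,n)=\lim_i\|y_i^m-y_i^n\|^2$ exist. It suffices to show that $R(0,1)=0$. By \eqref{hyb},
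$$(1+\kappa)R(m,n)\le\kappa R(m+1,n)+\kappa R(m,n+1)+(1-\kappa)R(m+1,n+1).$$
The last coefficient may be negative. To remove it, set $U(m,n)=(1+\kappa)R(m,n)-\kappa R(m+1,n)$. Then
\begin{align*}
(1+\kappa)R(m,n)&=\kappa R(m+1,n)+U(m,n),\\
(1+\kappa)U(m,n)&\le\kappa U(m,n+1)+R(m+1,n+1).
\end{align*}
The sequences $\phi_h=\sup_mR(m,m+h)$ and $\psi_h=\sup_mU(m,m+h)$ are bounded, and $\phi_0=0$. Put $D_h=\psi_h-\phi_h$. Taking suprema, we find
$$\kappa(\phi_h-\phi_{h-1})\le D_h\le\kappa(\psi_{h+1}-\psi_h)\qquad(h\ge1).$$
It follows that
$$D_h\le\kappa(D_{h+1}-D_h)+\kappa(\phi_{h+1}-\phi_h)\le\kappa(D_{h+1}-D_h)+D_{h+1},$$
so $D_h\le D_{h+1}$. Therefore $\psi_{h+1}-\psi_h\ge D_1/\kappa\ge\phi_1$ for all $h\geq1$. Since $\{\psi_h\}$ is bounded, $\phi_1=0$. \epf

\section{Main Results}

From now on $(A_5)$ holds and $S=Sol(C,f)\cap Fix(T)\neq\emptyset$. The three algorithms of \cite{DHK} start from $x^0\in C$, use parameters $\alpha_k,\beta_k\in[0,1]$ and $\rho_k>0$, and compute $x^{k+1}$ by \eqref{ish}. They differ in the choice of $u^k$. The assumptions listed with an algorithm are in force whenever it is mentioned.

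\medskip\noindent{\bf Algorithm 1.} Assume $(A_1)$, $(A_2)$, $(A_3)$. Find $u^k\in C$ with
$$\rho_kf(u^k,y)\ge\ip{x^k-u^k}{y-u^k}\quad\forall y\in C,$$
and put $y^k=u^k$.

\medskip\noindent{\bf Algorithm 2.} Assume $(A_{1bis})$, $(A_2)$, $(A_3)$, $(A_4)$, $(A_6)$ and $\bar\rho=\sup\rho_k<\min\{\frac1{2L_1},\frac1{2L_2}\}$. Compute
\begin{align*}
y^k&=\arg\min\{\rho_kf(x^k,y)+\tfrac12\|y-x^k\|^2:y\in C\},\\
u^k&=\arg\min\{\rho_kf(y^k,y)+\tfrac12\|y-x^k\|^2:y\in C\}.
\end{align*}

\noindent{\bf Algorithm 3.} Assume $(A_{1bis})$, $(A_2)$, $(A_3)$, $(A_{4bis})$ and $\sup\rho_k<\infty$. Fix $\eta,\mu\in(0,1)$ and $\gamma_k\in[\underline\gamma,\bar\gamma]\subset(0,2)$.
\begin{itemize}
\item[]{\it Step 1.} Compute $y^k$ as in Algorithm 2. If $y^k=x^k$, put $u^k=x^k$ and skip Steps 2 and 3.
\item[]{\it Step 2.} Take the largest $\eta_k\in\{\eta,\eta^2,\dots\}$ for which $z^k=x^k+\eta_k(y^k-x^k)$ satisfies
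$f(z^k,x^k)-f(z^k,y^k)\ge\frac{\mu}{2\rho_k}\|x^k-y^k\|^2$.
\item[]{\it Step 3.} Take $w^k\in\partial_2f(z^k,x^k)$, and put $\sigma_k=f(z^k,x^k)/\|w^k\|^2$ and $u^k=P_C(x^k-\gamma_k\sigma_kw^k)$.
\end{itemize}

For Algorithms 1 and 2 let $e_k=\|x^k-y^k\|+\|y^k-u^k\|$. For Algorithm 3 let $e_k=\gamma_k\sigma_k\|w^k\|$, with $e_k=0$ if $y^k=x^k$. In all cases $\|u^k-x^k\|\le e_k$. The following lemma puts the standard estimates of \cite{MQH,DHK} in the form we need.

\begin{lemma}\label{LE}
{\rm(a)} There is $\nu>0$ such that $\|u^k-q\|^2\le\|x^k-q\|^2-\nu e_k^2$ for all $k$ and all $q\in Sol(C,f)$.

{\rm(b)} For Algorithms 1 and 2, $\rho_kf(y^k,y)\ge\ip{x^k-u^k}{y-y^k}-e_k^2$ for all $y\in C$.

{\rm(c)} If $\inf\rho_k>0$, $x^{k_i}\rightharpoonup z$ and $e_{k_i}\to0$, then $z\in Sol(C,f)$.
\end{lemma}
\pf For Algorithm 1, (a) and (b) follow from Lemma \ref{LR}. For the other two algorithms, optimality of $y^k$ gives
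\begin{equation}\label{opt}
\rho_k[f(x^k,y)-f(x^k,y^k)]\ge\ip{x^k-y^k}{y-y^k}\quad\forall y\in C.
\end{equation}
In Algorithm 2, combine the analogous inequality for $u^k$ with $(A_4)$ and with \eqref{opt} at $y=u^k$. This yields
\begin{align*}
\rho_kf(y^k,y)\ge{}&\ip{x^k-u^k}{y-u^k}+\ip{x^k-y^k}{u^k-y^k}\\
&-\rho_kL_1\|x^k-y^k\|^2-\rho_kL_2\|y^k-u^k\|^2 .
\end{align*}
Taking $y=q$ proves (a) with $\nu=\frac12-\bar\rho\max\{L_1,L_2\}$. The two inner products add up to $\ip{x^k-u^k}{y-y^k}+\|y^k-u^k\|^2$, which proves (b). For Algorithms 1 and 2, (c) follows from (b) and $(A_6)$.

Consider Algorithm 3. By \cite{MQH} (see \cite[Lemma 3.2]{DHK}), if $y^k\ne x^k$, then the linesearch terminates, $f(z^k,x^k)>0$, $w^k\neq0$, and
$$\|u^k-q\|^2\le\|x^k-q\|^2-\gamma_k(2-\gamma_k)\sigma_k^2\|w^k\|^2.$$
This gives (a). For (c) we work along the given subsequence. By \eqref{opt},
\begin{equation}\label{opt2}
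\|x^k-y^k\|^2\le-\rho_kf(x^k,y^k).
\end{equation}
The bound on $\partial_2f$ shows in turn that $y^k$, $z^k$ and $w^k$ are bounded.

Suppose that $x^k-y^k\not\to0$. Along a further subsequence, $y^k\rightharpoonup\bar y$ and $\|x^k-y^k\|^2/\rho_k\to\ell>0$. Convexity and Step 2 give
$$\frac{\mu\eta_k}{2\rho_k}\|x^k-y^k\|^2\le f(z^k,x^k)=\frac{e_k\|w^k\|}{\gamma_k}\to0,$$
so $\eta_k\to0$. The trial value $\eta_k/\eta$ was rejected, and in the limit this gives $-f(z,\bar y)\le\mu\ell/2$. But \eqref{opt2} gives $-f(z,\bar y)\ge\ell$, a contradiction. Hence $x^k-y^k\to0$, and (c) follows by passing to the limit in \eqref{opt}. \epf

Set
$$a_k=\alpha_k\beta_k,\quad b_k=(1-\alpha_k)\beta_k,\quad c_k=1-\beta_k,\quad\lambda_k=b_k+c_k,\quad r_k=r(x^k).$$
Then $a_k+\lambda_k=1$, $t_{k+1}=t_k+\lambda_k$ and $x^{k+1}=a_kx^k+b_kTx^k+c_kTu^k$. The variance of this convex combination is
\begin{align}
V_k&=a_k\|x^k-x^{k+1}\|^2+b_k\|Tx^k-x^{k+1}\|^2+c_k\|Tu^k-x^{k+1}\|^2\label{V1}\\
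&=a_kb_k\|x^k-Tx^k\|^2+a_kc_k\|x^k-Tu^k\|^2+b_kc_k\|Tx^k-Tu^k\|^2.\label{V2}
\end{align}

\begin{lemma}\label{LS}
For each $q\in S$ the sequence $\|x^k-q\|$ is nonincreasing, and
\begin{equation}\label{sum}
\sum_k\big(c_ke_k^2+V_k+a_k\lambda_kr_k^2\big)<\infty .
\end{equation}
The limit $x^*=\lim P_S(x^k)$ exists, and any weak cluster point of $\{x^k\}$ that lies in $S$ equals $x^*$.
\end{lemma}
\pf By Lemmas \ref{LT} and \ref{LE},
\begin{align*}
\|x^{k+1}-q\|^2&=a_k\|x^k-q\|^2+b_k\|Tx^k-q\|^2+c_k\|Tu^k-q\|^2-V_k\\
&\le\|x^k-q\|^2-\nu c_ke_k^2-V_k .
\end{align*}
So $c_ke_k^2$ and $V_k$ are summable. By \eqref{res}, $r_k\le2e_k+(2\kappa+2)(e_k+\|x^k-Tu^k\|)$. Together with \eqref{V2}, this bounds $a_k\lambda_kr_k^2$ by a constant multiple of $c_ke_k^2+V_k$.

The limit $x^*$ exists by Lemma \ref{LF}. If $x^{k_i}\rightharpoonup z\in S$, the inequality $\ip{z-P_S(x^{k_i})}{x^{k_i}-P_S(x^{k_i})}\le0$ gives $\|z-x^*\|^2\le0$. \epf

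We first treat stepsizes that stay away from zero.

\begin{theorem}\label{T1}
Let $\inf\rho_k>0$ and $\sum(1-\beta_k)=\infty$. Suppose that
$$\text{{\rm(a)} $\beta\ne0$ in $(A_5)$,}\qquad\text{or}\qquad\text{{\rm(b)} }\liminf\alpha_k\beta_k>0.$$
Then, for each of Algorithms 1--3, $\|x^k-Tx^k\|\to0$, and $\{x^k\}$, $\{v^k\}$ converge weakly to $x^*=\lim P_S(x^k)\in S$.
\end{theorem}
\pf {\it Step 1: $r_k\to0$.} Fix $\theta\in(0,\frac12]$, chosen in case (b) so that $a_k\ge\theta$ for large $k$. Call an index $k$ \emph{damped} if $a_k\ge\theta$. For such $k$, \eqref{V2} and the Cauchy--Schwarz inequality give
$$\|x^{k+1}-x^k\|\le\sqrt{\lambda_kV_k/\theta}.$$
Call a sequence of indices $k_i\to\infty$ \emph{bad} if $\liminf r_{k_i}>0$, and suppose that a bad sequence exists.

Let $l_i\le k_i$ be the least index such that all $k\in[l_i,k_i)$ are damped and $\sum_{l_i\le k<k_i}\lambda_k\le2$. Since $\sum\lambda_k=\infty$, we have $l_i\to\infty$. Therefore
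$$\max_{l_i\le k\le k_i}\|x^k-x^{k_i}\|^2\le\frac2\theta\sum_{k\ge l_i}V_k\to0 .$$
By \eqref{res}, the numbers $r_k$ with $l_i\le k\le k_i$ have a common positive lower bound for large $i$. Then \eqref{sum} forces $\sum_{l_i\le k<k_i}\lambda_k\to0$. As $\lambda_k\le1$, the minimality of $l_i$ shows that $k_i'=l_i-1$ is not damped for large $i$. In case (b) this is already a contradiction.

In case (a), one of $b_{k_i'}$, $c_{k_i'}$ is at least $\frac14$. Put $y_i^1=x^{k_i'}$ if $b_{k_i'}\ge\frac14$, and $y_i^1=u^{k_i'}$ otherwise. By \eqref{sum} and \eqref{V1},
$$y_i^1-x^{k_i'}\to0,\qquad Ty_i^1-x^{l_i}\to0 .$$
Thus $Ty_i^1-y_i^0\to0$, where $y_i^0=x^{k_i}$. Now \eqref{res} gives
\begin{equation}\label{bad}
r_{k_i}\le(2\kappa+4)r(y_i^1)+o(1),\qquad r(y_i^1)\le(2\kappa+2)r_{k_i'}+o(1).
\end{equation}
So $\{k_i'\}$ is bad too, and the construction can be repeated indefinitely. It produces sequences $\{y_i^n\}_i$, each defined for large $i$, with $Ty_i^{n+1}-y_i^n\to0$. All their terms belong to the bounded set $\{x^k,u^k:k\ge0\}$. Since $\kappa>0$, Lemma \ref{LB} gives $y_i^1-y_i^0\to0$. Hence $r(y_i^1)\to0$, contrary to \eqref{bad}.

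{\it Step 2: every weak cluster point is $x^*$.} Let $x^{k_i}\rightharpoonup z$. By Step 1 and Lemma \ref{LT}, $z\in Fix(T)$. Consequently
\begin{equation}\label{qf}
\|x^{k+1}-z\|\le\|x^k-z\|+c_ke_k\quad\forall k .
\end{equation}
Choose $N_i\ge k_i$ with $1\le\sum_{k=k_i}^{N_i}c_k\le2$, and let $n_i$ minimize $e_k$ over $[k_i,N_i]$. By \eqref{sum},
$$e_{n_i}^2\le\sum_{k\ge k_i}c_ke_k^2\to0,\qquad\Big(\sum_{k=k_i}^{N_i}c_ke_k\Big)^2\le2\sum_{k\ge k_i}c_ke_k^2\to0 .$$
By Step 1 and Lemma \ref{LE}(c), all weak cluster points of $\{x^{n_i}\}$ lie in $S$. So $x^{n_i}\rightharpoonup x^*$ by Lemma \ref{LS}. Also, \eqref{qf} gives $\|x^{n_i}-z\|\le\|x^{k_i}-z\|+o(1)$. Square this inequality and expand both sides around $x^*$. With $\ell=\lim\|x^k-x^*\|$, we obtain
$$\ell^2+\|z-x^*\|^2\le\ell^2-\|z-x^*\|^2 .$$
Hence $z=x^*$ and $x^k\rightharpoonup x^*$. Finally, $\|v^k-x^k\|\le r_k\to0$. \epf

\begin{remark}\rm
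If in addition $\sup\beta_k<1$, then $e_k\to0$ by \eqref{sum}. So $u^k\rightharpoonup x^*$, and $y^k\rightharpoonup x^*$ in Algorithm 2. Since \eqref{old} implies (b), we recover Theorems 3.1--3.3 of \cite{DHK}, with their hypotheses read as in Section 2. Example 1 below shows that $\sum(1-\beta_k)=\infty$ is necessary. Example 2 shows that (a) and (b) cannot both be dropped.
\end{remark}

We now allow $\rho_k\to0$. To identify a solution through Lemma \ref{LE}(b) we need $e_k/\rho_k\to0$, and \eqref{sum} provides this only along some indices. We shall show that every iterate is close to one with such an index.

\begin{theorem}\label{T2}
Consider Algorithm 1, or Algorithm 2 with $f$ satisfying $(A_1)$. Suppose that
\begin{itemize}
\item[\rm(i)] $c_k>0$, $\sum c_k=\infty$, $\inf a_k>0$ and $\inf c_k/\lambda_k>0$;
\item[\rm(ii)] the numbers $s_k=c_k\rho_k/\lambda_k$ satisfy $|\log(s_{k+1}/s_k)|\le K\log(t_{k+1}/t_k)$ for some constant $K$;
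\item[\rm(iii)] $\inf\rho_kt_k^{1/4}>0$.
\end{itemize}
Then $x^k\rightharpoonup x^*=\lim P_S(x^k)\in S$. If $\dim\Hs<\infty$, conditions {\rm(ii)} and {\rm(iii)} can be replaced by $\sum c_k\min\{1,\rho_k^2\}=\infty$.
\end{theorem}
\pf Put $d_k=e_k+r_k$. By (i) and \eqref{sum}, $\sum\lambda_kd_k^2<\infty$. Lemmas \ref{LT}, \ref{LE}(b) and \ref{LS}, together with $(A_6)$, show that
\begin{equation}\label{good}
n_i\to\infty,\quad\frac{d_{n_i}}{\min\{1,\rho_{n_i}\}}\to0\qquad\Longrightarrow\qquad x^{n_i}\rightharpoonup x^* .
\end{equation}
Such indices exist if $\sum c_k\min\{1,\rho_k^2\}=\infty$. Since $\|x^k-x^*\|$ is nonincreasing, this proves the finite-dimensional assertion.

In the general case we compare the trajectory with its own time shifts, as one does for contraction semigroups. Let $x:[1,\infty)\to C$ be the piecewise affine curve with $x(t_k)=x^k$. For $t_k\le\tau<t_{k+1}$ put $k(\tau)=k$ and $d(\tau)=d_k$. Then
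$$E(t):=\int_{t/2}^\infty d(\tau)^2\,d\tau\to0\qquad(t\to\infty).$$
On $(t_k,t_{k+1})$ we have $x'=-G_k$, where $G_k=H_k+s_k\zeta^k$ and
$$H_k=\frac{b_k}{\lambda_k}(x^k-Tx^k)+\frac{c_k}{\lambda_k}(u^k-Tu^k),\qquad\zeta^k=\frac{x^k-u^k}{\rho_k}.$$
Below, $M$ denotes constants independent of the indices and times. We have $\|s_k\zeta^k\|\le e_k$, and $r(u^k)\le Md_k$ by \eqref{res}. Hence $\|G_k\|\le Md_k$. For $k=k(\tau)$, the points $x^k$, $y^k$, $u^k$ therefore lie within $Md_k$ of $x(\tau)$.

We claim that
\begin{equation}\label{slow}
\sup_{0\le h\le\sqrt t}\|x(t+h)-x(t)\|\to0\qquad(t\to\infty).
\end{equation}
Fix a large $t$ and $h\in[0,\sqrt t]$. For $\tau\in[t/2,t]$ write $\Delta=\Delta(\tau)=x(\tau+h)-x(\tau)$, $i=k(\tau)$ and $j=k(\tau+h)$. Since $t_j-t_i\le h+1$ and $t_i\ge t/2-1$, condition (ii) gives
\begin{equation}\label{ratio}
|1-s_i/s_j|\le Mt^{-1/2}\le1 .
\end{equation}

The vector $H_j-H_i$ is a convex combination of the four vectors $(p-Tp)-(p'-Tp')$, with $p\in\{x^j,u^j\}$ and $p'\in\{x^i,u^i\}$. Each of these, and each corresponding $\Delta-(p-p')$, has norm at most $M(d_i+d_j)$. So \eqref{mon} yields
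\begin{equation}\label{e1}
\ip{H_j-H_i}{\Delta}\ge-M(d_i^2+d_j^2).
\end{equation}
Next, Lemma \ref{LE}(b) and $f(y^i,y^j)+f(y^j,y^i)\le0$ give
$$\ip{\zeta^j-\zeta^i}{y^j-y^i}\ge-e_i^2/\rho_i-e_j^2/\rho_j .$$
Here $s_i\le\rho_i$, and $s_i\le2s_j\le2\rho_j$ by \eqref{ratio}. Also $s_i\|\zeta^j-\zeta^i\|\le e_i+2e_j$. Multiplying by $s_i$ and replacing $y^j-y^i$ by $\Delta$, we get
\begin{equation}\label{e2}
s_i\ip{\zeta^j-\zeta^i}{\Delta}\ge-M(d_i^2+d_j^2).
\end{equation}
Finally, $\Delta$ is bounded, so \eqref{ratio} gives
\begin{equation}\label{e3}
(s_j-s_i)\ip{\zeta^j}{\Delta}\ge-Mt^{-1/2}d_j .
\end{equation}
Adding \eqref{e1}--\eqref{e3}, we obtain for almost every $\tau\in[t/2,t]$
$$\frac{d}{d\tau}\|\Delta\|^2=-2\ip{G_j-G_i}{\Delta}\le M\big(d(\tau)^2+d(\tau+h)^2+t^{-1/2}d(\tau+h)\big).$$

On the other hand, the Cauchy--Schwarz inequality and Fubini's theorem give
$$\int_{t/2}^t\|\Delta(\tau)\|^2d\tau\le h^2\int_{t/2}^\infty\|x'(\tau)\|^2d\tau\le Mt\,E(t).$$
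Thus $\|\Delta(\tau_0)\|^2\le2ME(t)$ for some $\tau_0\in[t/2,t]$. Integrating the differential inequality from $\tau_0$ to $t$ gives $\|\Delta(t)\|^2\le M(E(t)+\sqrt{E(t)})$. This proves \eqref{slow}.

For each large $k$ there is $\tau\in[t_k,t_k+\sqrt{t_k}]$ with $d(\tau)^2\le E(t_k)/\sqrt{t_k}$. Put $n_k=k(\tau)$. Then $t_k\le t_{n_k}\le t_k+\sqrt{t_k}\le 2t_k$, so (iii) gives
$$\frac{d_{n_k}^2}{\min\{1,\rho_{n_k}^2\}}\le ME(t_k)\to0.$$
By \eqref{good}, $x^{n_k}\rightharpoonup x^*$. By \eqref{slow}, $x^{n_k}-x^k\to0$. Hence $x^k\rightharpoonup x^*$. \epf

The next theorem shows that the order $t_k^{-1/4}$ cannot be lowered by any factor tending to zero. Its proof moves the iterates slowly along a curve on a sphere, and defines an operator on the curve before extending it. These devices come from counterexamples to strong convergence \cite{GL,Hun}. To destroy weak convergence, we let the curve return to one point infinitely often, and we use $T$ to block the directions in which it left that point before.

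\begin{theorem}\label{T3}
Let $\alpha_k,\beta_k\in[0,1]$ and $\rho_k>0$ be any sequences with $\rho_kt_k^{1/4}\to0$. Then there exist a separable Hilbert space $\Hs=C$, a bifunction $f$ satisfying $(A_1)$, $(A_2)$, $(A_3)$, a linear firmly nonexpansive $T$ and a point $x^0$, such that $0\in S$ but the sequence of Algorithm 1 does not converge weakly to a point of $S$. If $\sum c_k\rho_k=\infty$, it has no weak limit at all.
\end{theorem}
\pf If $\sum c_k\rho_k<\infty$, use Example 1 below. Assume that $\sum c_k\rho_k=\infty$. Then $t_k\to\infty$, because $\{\rho_k\}$ is bounded. Put
$$R_l=\sup_{k\ge l}\rho_k,\qquad Q_l=\sum_{k<l}c_k\rho_k^2 .$$
We have $R_l=o(t_l^{-1/4})$. Since $\sum_{k<l}\lambda_kt_k^{-1/2}=O(t_l^{1/2})$, we also have $Q_l=o(t_l^{1/2})$. Hence
\begin{equation}\label{RQ}
R_l\to0,\qquad R_l^2Q_l\to0 .
\end{equation}

{\it Step 1: positions and speeds.} Let $\epsilon\in(0,1)$, to be fixed later, and put $\epsilon_n=2^{-n}\epsilon$. Start with $K_0=0$, $p_0=0$ and $\omega_0=1$. At stage $n\ge1$ we choose a speed $\omega_n$, a point $P_n$, an index $K_n$ and a weight $\chi_n$. Put
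$$\Lambda_n=1+2\sum_{1\le m<n}\omega_m^2/\chi_m .$$
By \eqref{RQ} there is $l_n>K_{n-1}$ such that $R_{l_n}\le1$ and the number $\omega_n=\Lambda_nR_{l_n}/\epsilon_n$ satisfies
$$\omega_n\le\epsilon_n\omega_{n-1},\qquad\omega_n^2Q_{l_n}\le\epsilon_n .$$
From $k=K_{n-1}$ on, define $p_{k+1}=p_k+\omega_nc_k\rho_k$. Put $P_n=p_{l_n}+2$, and end the stage at the first index $K_n$ with $p_{K_n}\ge P_n+2$. This index exists because $\sum c_k\rho_k=\infty$. Finally put $\chi_n=\epsilon_n/K_n$.

For $l_n\le k<K_n$ we have $p_{k+1}-p_k\le\epsilon_n\le1$. Consequently
\begin{equation}\label{bud}
\begin{aligned}
&\omega_n\sum_{l_n\le k<K_n}c_k\rho_k\le5,&&\Lambda_n\sum_{l_n\le k<K_n}c_k\rho_k^2\le5\epsilon_n,\\
&\omega_n^2\sum_{k<K_n}c_k\rho_k^2\le6\epsilon_n,&&\sum_{m>n}\omega_m\le\epsilon_n\omega_n .
\end{aligned}
\end{equation}
Let $\omega(0)=\omega_1$, and let $\omega(p)=\omega_n$ for $p_{K_{n-1}}<p\le p_{K_n}$. This function is nonincreasing on $[0,\infty)$ and equals $\omega_n$ on $[P_n-1,P_n+1]$. Note that $P_{n+1}\ge P_n+4$.

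{\it Step 2: the curve.} Fix a smooth even function $\varphi\ge0$, supported in $[-\frac12,\frac12]$, nonincreasing on $[0,\infty)$, and of norm one in $L^2(\mathbb R)$. Let $\Phi(p)=\varphi(\cdot-p)$. Then $\ip{\Phi(p)}{\Phi(q)}=g(p-q)$, where $g$ is smooth, even, supported in $[-1,1]$, and $0\le g\le g(0)=1$. The function $g$ is nonincreasing on $[0,\infty)$. Indeed, the superlevel sets of $\varphi$ are centred intervals, and the overlap of two such intervals cannot grow as one is shifted away.

Let $\Hs=\mathbb Rz\oplus L^2(\mathbb R)$, where $z$ is a unit vector. For $n\ge1$ and $p\ge0$ put
$$g_n(p)=g(p-P_n),\quad h_n=\Phi'(P_n),\quad\xi(p)=\Phi(p)+\sum_ng_n(p)\big(z-\Phi(P_n)\big).$$
The $g_n$ have disjoint supports. The $\Phi(P_n)$ are orthonormal. The $h_n$ are orthogonal to each other and to every $\Phi(P_m)$. Therefore
\begin{equation}\label{gram}
\ip{\xi(p)}{\xi(q)}=g(p-q)+\sum_{n\ne m}g_n(p)g_m(q),\qquad\ip{h_m}{\xi(q)}=-g_m'(q).
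\end{equation}
In particular $\|\xi(p)\|=1$. Also $\xi(P_n)=z$. In the rest of the proof, $M$ denotes constants depending only on $\varphi$. The norms of $\xi'$, $\xi''$ and $h_n$ are at most $M$.

{\it Step 3: the problem.} Define the bounded vector field
$$W(p)=\omega(p)\xi'(p)+\sum_{n\ne m}\omega_mg_n(p)h_m .$$
Since $\omega(p)g_n'(p)=\omega_ng_n'(p)$, we get from \eqref{gram}
$$\ip{W(p)}{\xi(q)}=\omega(p)g'(p-q)+\sum_{n\ne m}\big[\omega_ng_n'(p)g_m(q)-\omega_mg_n(p)g_m'(q)\big].$$
The last sum changes sign when $p$ and $q$ are interchanged. Hence
$$\ip{W(p)}{\xi(q)}+\ip{W(q)}{\xi(p)}=\big(\omega(p)-\omega(q)\big)g'(p-q)\ge0,$$
and $\ip{W(p)}{\xi(p)}=0$. It follows that the pairs $(\xi(p),-W(p))$, together with $(0,0)$, form a monotone set.

Let $\tilde A$ be a maximal monotone extension of this set. Let $N$ be the normal cone operator of a closed ball of positive radius, centred at $0$, that contains every $W(p)$. We use two classical facts \cite{BC}. A sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other. A maximal monotone operator with bounded domain is surjective. They show that $A=(\tilde A^{-1}+N)^{-1}$ is maximal monotone, with bounded range and with domain $\Hs$. Moreover, $0\in A0$ and $-W(p)\in A\xi(p)$. Put
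$$f(x,y)=\max_{w\in Ax}\ip{w}{y-x}.$$
This bifunction is monotone, and it is convex and Lipschitz in $y$. It is upper semicontinuous in $x$, since $A$ has bounded range and a sequentially strong--weak closed graph. Thus $(A_1)$, $(A_2)$, $(A_3)$ hold. By the uniqueness in Lemma \ref{LR}, $u^k=(I+\rho_kA)^{-1}x^k$.

Next put
$$Bx=\sum_m\chi_m\ip{h_m}{x}h_m,\qquad T=I-B .$$
Since $\chi_m\le\epsilon$, the self-adjoint operator $B$ satisfies $0\le B\le I$ for small $\epsilon$. So $T$ is firmly nonexpansive, and $0\in S$. Take $x^0=\xi(0)$. Then $\|x^k\|\le1$ and $\|u^k\|\le1$ for all $k$.

{\it Step 4: the iterates follow the curve.} Let $D_k=\|x^k-\xi(p_k)\|^2$, and fix $k$ with $K_{n-1}\le k<K_n$. Write $x,u,c,\rho$ for $x^k,u^k,c_k,\rho_k$. Write $\xi,\xi',W$ for the values of these functions at $p_{k+1}$. Then
$$W=\omega_n\xi'+Y,\qquad Y=g_n(p_{k+1})\sum_{m\ne n}\omega_mh_m,$$
and $Y=0$ if $k<l_n$. Monotonicity of $A$ gives $\ip{x-u+\rho W}{u-\xi}\ge0$. As $\ip{W}{\xi}=0$, we obtain
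\begin{align*}
\|u-\xi\|^2&\le\|x-\xi\|^2-\|x-u\|^2+2\rho\ip{W}{u}\\
&\le\|x-\xi\|^2+2\rho\omega_n\ip{\xi'}{x}+M\rho^2\omega_n^2+2\rho\ip{Y}{u}.
\end{align*}
Since $0\le B\le I$, every $y\in\Hs$ satisfies
\begin{align*}
\|Ty-\xi\|^2&\le\|y-\xi\|^2-\ip{By}{y}+2\ip{By}{\xi}\\
&\le\|y-\xi\|^2-\tfrac12\ip{By}{y}+2\ip{B\xi}{\xi}.
\end{align*}
Here $\ip{B\xi}{\xi}=\chi_ng_n'(p_{k+1})^2\le M\chi_n$, by \eqref{gram}. Taylor's formula at $p_{k+1}$ gives
$$\|x-\xi\|^2=D_k-2\ip{x}{\xi-\xi(p_k)}\le D_k-2c\rho\omega_n\ip{\xi'}{x}+Mc^2\rho^2\omega_n^2 .$$
Insert these three estimates into
$$D_{k+1}\le a_k\|x-\xi\|^2+b_k\|Tx-\xi\|^2+c\|Tu-\xi\|^2 .$$
The terms containing $\ip{\xi'}{x}$ cancel, and we are left with
\begin{equation}\label{one}
D_{k+1}\le D_k+M\omega_n^2c\rho^2+M\chi_n+c\big[2\rho\ip{Y}{u}-\tfrac12\ip{Bu}{u}\big].
\end{equation}

The bracket is nonpositive if $k<l_n$. If $k\ge l_n$, the terms with $m<n$ are absorbed by $B$, because
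$$2\rho\omega_m|\ip{h_m}{u}|-\tfrac12\chi_m\ip{h_m}{u}^2\le2\rho^2\omega_m^2/\chi_m .$$
For the terms with $m>n$ we use the last inequality of \eqref{bud}. The bracket is then at most $\Lambda_n\rho^2+M\epsilon_n\omega_n\rho$.

Summing \eqref{one} and using \eqref{bud} and $K_n\chi_n=\epsilon_n$, we get
$$D_k\le D_{K_{n-1}}+M\epsilon_n\qquad(K_{n-1}\le k\le K_n).$$
As $D_0=0$, it follows that $D_k\le M\epsilon$ for all $k$. Fix $\epsilon$ so small that $\|x^k-\xi(p_k)\|\le\frac14$ for all $k$.

Now $\ip{\xi(p)}{z}=\sum_ng_n(p)$, which vanishes at every $p_{K_n}$. Stage $n$ also contains an index $k$ with $|p_k-P_n|\le\epsilon_n$, and along these indices $\ip{\xi(p_k)}{z}\to1$. Hence
$$\liminf_k\ip{x^k}{z}\le\tfrac14<\tfrac34\le\limsup_k\ip{x^k}{z},$$
and $\{x^k\}$ has no weak limit. \epf

For $\alpha_k\equiv1$, Algorithm 1 is the scheme of Tada and Takahashi, and power-type parameters can be classified completely.

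\begin{corollary}\label{C1}
Let $\alpha_k=1$, $\beta_k=1-c(k+1)^{-\sigma}$ and $\rho_k=\rho(k+1)^{-\theta}$, where $0<c<1$, $\rho>0$ and $\sigma,\theta\ge0$. Algorithm 1 converges weakly to a point of $S$, for every admissible problem and starting point, if and only if
$$\sigma+4\theta\le1 .$$
For finite-dimensional problems, the necessary and sufficient condition is $\sigma+2\theta\le1$.
\end{corollary}
\pf For $\theta=0$ use Theorem \ref{T1} and Example 1. Let $\theta>0$. If $\sigma<1$, then $t_k$ is of exact order $k^{1-\sigma}$ and $\log(t_{k+1}/t_k)$ is of exact order $1/k$. So Theorem \ref{T2} applies when $4\theta\le1-\sigma$, and Theorem \ref{T3} applies otherwise. If $\sigma\ge1$, then $t_k=O(\log k)$ and Theorem \ref{T3} applies. The last assertion follows from Theorem \ref{T2} and Example 3. \epf

\section{Examples}

The iterates in the following examples can be computed exactly. The identity, used in two of them, is nonexpansive, nonspreading and hybrid.

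\medskip\noindent{\bf Example 1.} Let $C=\mathbb R$, $T=I$ and $f(x,y)=\epsilon x(y-x)$ with $\epsilon>0$. Then $S=\{0\}$ and $L_1=L_2=\epsilon/2$. For Algorithms 2 and 3 choose $\epsilon$ with $\epsilon\sup\rho_k<\frac12$. The three algorithms give $u^k=(1-q_k)x^k$, where respectively
$$q_k=\frac{\epsilon\rho_k}{1+\epsilon\rho_k},\qquad q_k=\epsilon\rho_k(1-\epsilon\rho_k),\qquad q_k=\gamma_k\eta_k\epsilon\rho_k .$$
In each case $0<q_k<1$ and $x^{k+1}=(1-c_kq_k)x^k$. If $x^0\ne0$, and either $\sum c_k<\infty$ or $\sum c_k\rho_k<\infty$, the limit is not in $S$.

\medskip\noindent{\bf Example 2.} Let $C=\mathbb R$, $f=0$, $T=-I$ and $\alpha_k\beta_k=0$. Then $S=\{0\}$, but all three algorithms give $x^k=(-1)^kx^0$.

\medskip\noindent{\bf Example 3.} This is the classical rotation example. Identify $C=\mathbb R^2$ with the complex plane, and let $T=I$ and $f(x,y)=\ip{\mathrm ix}{y-x}$. Then $S=\{0\}$. Algorithm 1 gives $u^k=x^k/(1+\mathrm i\rho_k)$ and
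$$\|x^{k+1}\|^2=\Big(1-\frac{c_k(2-c_k)\rho_k^2}{1+\rho_k^2}\Big)\|x^k\|^2 .$$
For $x^0\ne0$, we have $x^k\to0$ exactly when $\sum c_k\min\{1,\rho_k^2\}=\infty$.

\medskip
Table \ref{tab} collects the outcome for constant $\alpha_k\in(0,1]$, constant $\beta_k\in(0,1)$ and $\rho_k=(k+1)^{-\theta}$. In this family, \eqref{old} covers only $\alpha_k\equiv1$ with $\theta=0$.

\begin{table}[!ht]
\centering
\caption{Does Algorithm 1 always converge weakly to a point of $S$?}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Exponent & Finite-dimensional spaces & All Hilbert spaces\\ \hline
$0\le\theta\le1/4$ & yes & yes\\ \hline
$1/4<\theta\le1/2$ & yes & no\\ \hline
$\theta>1/2$ & no & no\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}

For stepsizes bounded away from zero and mappings with $\beta\neq0$, the divergence of $\sum(1-\beta_k)$ is exactly what the three algorithms of \cite{DHK} need. For vanishing stepsizes, the critical order of the proximal algorithm in Hilbert space is $t_k^{-1/4}$, and convergence holds at that order. We have not settled nonexpansive mappings with $\liminf\alpha_k\beta_k=0$, irregular vanishing stepsizes above the critical order, or the sharpness of this order for Algorithm 2.

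\end{document}
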